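# Minimax rates in covariance changepoint testing with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the past a test must remember to detect an $s$-sparse change in the covariance matrix of $n$ independent sub-Gaussian observations in dimension $p$. With unlimited memory, the minimax rate is $s$ up to logarithmic factors. Our first contribution is to show that, with one pass and $M$ bits, the rate is $s+sp/\sqrt M+p^2/M$ up to logarithmic factors, for every $s\ge2$ and $nM\ge p^3$. Our second contribution also covers short series. Retaining the unconstrained rate takes about $p\min(n,p)$ bits, the cost of storing either the data or their empirical covariance. Our third contribution is that, with several passes over a long series, sparse changes need more memory than dense ones. A dense change is detected at the minimax rate with logarithmically many passes and about $p$ bits. For a polynomially sparse change, $p^{2-o(1)}$ bits remain necessary. The lower bounds are unconditional and allow unlimited computation.

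## 1 Introduction

A changepoint test compares later observations with earlier ones. When the distribution before the change is unknown, the test must carry a description of it forward in time. For a change in mean this description is a vector, but for a change in covariance it is a $p\times p$ matrix. One may hope that a much shorter summary will do when the change involves only a few coordinates.

The statistical side of the problem was studied by Moen (2024), following Wang et al. (2021) and the work of Liu et al. (2021) on mean changes. Suppose that the covariance changes from $\Sigma_1$ to $\Sigma_2$ after observation $t_0$, and that both matrices have operator norm at most $\sigma^2$. We measure the signal strength by
$$
\min(t_0,n-t_0)\left\{\frac{\lambda^s_{\max}(\Sigma_1-\Sigma_2)}{\sigma^2}\right\}^2,\tag{1}
$$
where $\lambda^s_{\max}(A)$ is the maximum of $|v^\top Av|$ over unit vectors with at most $s$ non-zero entries. Moen's sparse eigenvalue test succeeds when (1) exceeds a multiple of $s\log(ep/s)\vee\log\log(8n)$, and is rate optimal in low to moderate dimensions. Its semidefinite relaxation runs in polynomial time and requires a signal strength of about $s^2$. Both tests keep full empirical covariance matrices.

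Memory has been studied for related problems with a known null covariance. Dagan and Shamir (2018) consider a single weakly correlated pair of coordinates. In our notation, they show that $R$ passes and $M$ bits require a signal strength of about $p^2/(RM)$. Garg et al. (2026) prove that $nRM\gtrsim p^{0.99}/s$ is necessary to detect a sparse principal component of constant strength. Communication bounds for planted problems and for discrete two-sample testing are given by Rashtchian et al. (2021) and Andoni et al. (2019).

The closest result for dense matrices is due to Li and Woodruff (2016). They show that a linear sketch needs dimension of order $p^2/\alpha^4$ to approximate the operator norm within a factor $\alpha$. Gribelyuk et al. (2025) extend this to integer sketches. With $\alpha^2$ equal to the signal strength divided by $p$, these bounds anticipate the case $s=p$ of our first theorem, and we use their Gaussian-plus-spike instance. They do not treat sparse changes.

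In this paper we allow the test to store any $M$ bits. Our first contribution, in Section 2, is to show that the minimax rate for one pass is
$$
\rho_M=s+\frac{sp}{\sqrt M}+\frac{p^2}{M}\tag{2}
$$
up to logarithmic factors, provided that $nM\ge p^3$. The middle term dominates throughout $p^2/s^2\le M\le p^2$, and we know of no earlier bound that captures it for sparse changes.

Our second contribution is a lower bound that also applies when $n\ll p$. It shows that a test with nearly the unconstrained rate needs about $p\min(n,p)$ bits, however small $s\ge2$ may be.

Our third contribution, in Section 3, concerns tests that reread the data. For dense changes, power iteration brings the memory down from about $p^2$ bits to about $p$. We prove that no method does the same for sparse changes.

Proofs are given in Section 4 and auxiliary lemmas in Section 5. We write $[d]=\{1,\dots,d\}$, and $\vee$ and $\wedge$ for maximum and minimum. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise, also for matrices and tensors. The operator, sub-Gaussian and moment norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\Psi_2}$ and $\|\cdot\|_{L^r}$. For a vector, $\|w\|_{(\ell)}$ is the Euclidean norm of its $\ell$ largest entries in absolute value. For a matrix, $\|A\|_{(\ell)}$ is the maximum of $x^\top Ay$ over $\ell$-sparse unit vectors. A standard Gaussian array has independent $\mathrm N(0,1)$ entries. Constants $c,C>0$ may change from line to line and depend only on the parameters $u$ and $\delta$ introduced below.

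## 2 Results for one pass

Throughout, $2\le s\le p$ and $n\ge\gamma$, where $\gamma=s\log(ep/s)$. Note that $s\vee\log(ep)\le\gamma\le p$. We treat $s$ and $\sigma$ as known. We fix $u\ge8/3$, so that the following assumption admits Gaussian data.

**Assumption 1.**

A: The vectors $X_1,\dots,X_n\in\mathbb R^p$ are independent and centered.

B: For all $i$, we have $\|\mathbb EX_iX_i^\top\|_{\rm op}\le\sigma^2$ and $\|X_i\|_{\Psi_2}^2\le u\sigma^2$.

Among the distributions satisfying Assumption 1, let $\mathcal P_0$ contain those with constant covariance. Let $\mathcal P(\rho)$ contain those with a single change whose signal strength (1) is at least $\rho$.

**Definition 1.** A test with $M\ge1$ bits and $R$ passes reads $X_1,\dots,X_n$ in order, $R$ times over, while keeping a state in $\{0,1\}^M$. Each new state is a measurable function of the old state, the current observation, the step number and a random seed independent of the data. The decision is a function of the last state and the seed.

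The seed is not charged to the memory. Writing $\Psi(M,R)$ for this class of tests, we define the minimax testing error
$$
\mathcal M(\rho)=\inf_{\psi\in\Psi(M,R)}\Big\{\sup_{P\in\mathcal P_0}\mathbb E_P\psi+\sup_{P\in\mathcal P(\rho)}\mathbb E_P(1-\psi)\Big\}.
$$
For a fixed $\delta\in(0,1)$, the minimax rate is $\rho^*(M,R)=\inf\{\rho:\mathcal M(\rho)\le\delta\}$. Our first main result determines it for one pass.

**Theorem 1.** *If $nM\ge p^3$ and $M\ge C\log^4(np)$, then*
$$
\frac{c\,\rho_M}{\sqrt{\log(es)}}\le\rho^*(M,1)\le C\log^7(np)\,\rho_M .
$$

Moen (2024) observes that the covariance problem, unlike the mean problem, has no elbow in the sparsity. A memory constraint creates one at $s=p/\sqrt M$. Below this point the rate is about $p^2/M$, and further sparsity is of no use. At the elbow the rate is $s^2$, that of the semidefinite test. Theorem 1 follows from the next two propositions.

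### 2.1 Upper bound

We apply a sparse singular value test to random sketches of the data. The sketches combine the signed sums of Charikar et al. (2004) with subsampling at several levels, as in Indyk and Woodruff (2005).

Fix $k\in[p]$, and let $b\le p/k$ be a power of two, possibly $1$. A *sketch of level $b$* is a $k\times p$ matrix whose rows are supported on $k$ disjoint, uniformly chosen sets of size $b$. Its non-zero entries are independent and uniform on $\{\pm b^{-1/2}\}$. Let $\mathcal F$ contain $\lceil192\log(8/\delta)\rceil$ independent sketches of each level, and let $\mathcal F'$ be an independent copy of $\mathcal F$.

For $t$ in the grid $\mathcal T=\{1,2,4,\dots\}\cap[1,n/2]$ of Liu et al. (2021), put
$$
\widehat D_t=\frac1t\sum_{i=1}^t\big(X_iX_i^\top-X_{n-i+1}X_{n-i+1}^\top\big).
$$
Let $\ell=\lceil sk/p\rceil$, $\Gamma=\ell\log(ep)+\log\log(8n)$ and $r_t=\sqrt{\Gamma/t}\vee(\Gamma/t)$. Given $\lambda>0$, the test is
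$$
\psi=\max_{t\in\mathcal T,\,S\in\mathcal F,\,S'\in\mathcal F'}\mathbb 1\big\{\|S\widehat D_tS'^\top\|_{(\ell)}>\lambda\sigma^2r_t\big\}.\tag{3}
$$

**Proposition 1.** *For a suitable constant $\lambda$, a rounded version of (3) uses one pass and at most $Ck^2\log^4(np)$ bits. Its worst-case Type I and Type II errors sum to at most $\delta$ whenever*
$$
\rho\ge C\log^2(es)\,\frac{p^2}{k^2}\,\Gamma .
$$

The largest $k\le p$ that fits in memory gives the upper bound in Theorem 1. When $k\le p/s$, we have $\ell=1$ and the test runs in polynomial time. Thus a rate of about $s^2$ is attainable efficiently with about $p^2/s^2$ bits.

### 2.2 Lower bound

**Proposition 2.** *For every $M\ge1$,*
$$
\rho^*(M,1)\ge c\left\{s+s\sqrt{\frac{\beta}{\log(es)}}+\beta\right\},\qquad\text{where}\quad\beta=\frac{p^2}{M}\wedge\sqrt{\frac{np}{M}}\wedge\frac n\gamma .
$$

If $nM\ge p^3$, then $\beta=p^2/M$, which gives the lower bound in Theorem 1.

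For shorter series we do not determine the whole trade-off, but we do determine where memory starts to matter. Suppose that $\rho^*(M,1)\le As$, where $A\ge1$ and $n\ge CA^2\gamma\log(es)$. Proposition 2 then forces
$$
M\ge\frac{c\,p\min(n,p)}{A^4\log^2(es)} .
$$
Conversely, $Cp\min(n,p)\log^4(np)$ bits give $A\le C\log^3(np)$. For this, take $k=p$ in (3), and store the rounded observations themselves when $n<p$.

The proof uses only the memory that crosses the midpoint of the series, and rests on the following *two-party problem*. Consider the space of block diagonal matrices with $m$ blocks of size $q\times q$. In this space, let a baseline $W$, a change $H$ and standard Gaussian $G_1,G_2$ be independent. Alice and Bob observe, respectively,
$$
Y_1=W+G_1,\qquad Y_2=W+H+G_2,\tag{4}
$$
with $H$ replaced by $0$ under the null. They alternate messages, Alice first, and Bob decides. Their *advantage* is the rejection probability under the alternative minus that under the null. By averaging, it suffices to bound the advantage of deterministic protocols.

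We take $H$ of rank one and expand the rejection probability in derivatives indexed by even cycles. Such a cycle is the union of two perfect matchings, and we assign one to each party. Only Alice's half is affected by the length of her message. This produces the square root in (2).

## 3 Results for several passes

### 3.1 Dense changes

The operator norm of $\widehat D_t$ can be approximated without storing the matrix. The following consequence of power iteration serves as a benchmark.

**Proposition 3.** *If $R\ge C\log(ep)$ and $M\ge Cp\log^2(np)$, then $\rho^*(M,R)\le C\{p\vee\log\log(8n)\}$.*

For $s=p$, this is the unconstrained rate of Moen (2024).

### 3.2 Sparse changes

Our second main result shows that Proposition 3 has no sparse counterpart.

**Theorem 2.** *If $n\ge p^6$, then for all $M,R\ge1$,*
$$
\rho^*(M,R)\ge\{CR\log(ep)\}^{-C}\left[s\Big(\frac{p^2}{M}\wedge\frac ps\Big)^{1/68}+\frac{p^2}{M}\right].
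$$

Suppose that $n\ge p^6$ is polynomial in $p$, and that we ask for the rate $sp^{o(1)}$ with $p^{o(1)}$ passes. If $s=p^{1-o(1)}$, then $p^{1+o(1)}$ bits are necessary and sufficient. If $s\le p^{1-a}$ for a fixed $a>0$, then $p^{2+o(1)}$ bits are necessary and sufficient. The memory exponent therefore jumps from $2$ to $1$.

The term $p^2/M$ follows from an argument of Bar-Yossef et al. (2004), and by itself gives only about $p^2/s$ bits. The new part is the first term. We do not claim that its exponent or the condition on $n$ is sharp.

For the proof we hide the change on a random support. Under the null, a short conversation is extremely unlikely to reveal much about the cycles inside this support. We then show, one message at a time, that this remains true under the alternative.

## 4 Proofs of main results

In the lower bounds we put $\varepsilon=(1-\delta)/6$.

### 4.1 Proofs of results from Section 2

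**Proof of Proposition 1.** The rows of each sketch are orthonormal. Given the sketches and unit vectors $x,y$, the product $(x^\top SX_i)(y^\top S'X_i)$ therefore has sub-exponential norm at most $u\sigma^2$. The norm $\|\cdot\|_{(\ell)}$ is at most twice a maximum over $\{\binom k\ell9^\ell\}^2$ pairs $(x,y)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/8$,
$$
\|S(\widehat D_t-\mathbb E\widehat D_t)S'^\top\|_{(\ell)}\le C_0\sigma^2r_t\quad\text{for all }t,S,S'.\tag{5}
$$

The test keeps at most $Ck^2\log^2(ep)\log n$ running sums. Round each summand to the nearest multiple of $\sigma^2/(np)$. This changes each statistic by at most $\sigma^2/n\le\sigma^2r_t$. With probability at least $1-\delta/8$ we have $\sum_i\|X_i\|_2^2\le8np\sigma^2/\delta$, in which case $C\log(np)$ bits per sum prevent overflow. With $\lambda=C_0+1$, the Type I error is at most $\delta/4$.

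Under the alternative, write $D=\Sigma_1-\Sigma_2$ and $\Delta=\min(t_0,n-t_0)$. Choose $t\in\mathcal T\cap[\Delta/2,\Delta]$, so that $\mathbb E\widehat D_t=D$. Since $\lambda_{\max}^s(D)\le\sigma^2$, we have $\Delta\ge\rho\ge2\Gamma$, and hence $r_t\le\sqrt{2\Gamma/\Delta}$.

Let $v$ attain $\lambda^s_{\max}(D)$, and put $\kappa^2=k/\{8p\log(es)\}$. Apply Lemma 1 to $Dv$. With probability at least $1-\delta/8$, some $S'\in\mathcal F'$ and some $\ell$-sparse unit vector $y$ satisfy $|y^\top S'Dv|\ge\kappa\lambda^s_{\max}(D)$. The vector $DS'^\top y$ is independent of $\mathcal F$, and $\|DS'^\top y\|_{(s)}\ge\kappa\lambda^s_{\max}(D)$. A second application gives, except with probability $\delta/8$, an $S\in\mathcal F$ with
$$
\|SDS'^\top\|_{(\ell)}\ge\kappa^2\lambda^s_{\max}(D)\ge\kappa^2\sigma^2\sqrt{\rho/\Delta}>2\lambda\sigma^2r_t .
$$
Together with (5), this bounds the Type II error by $\delta/2$. ∎

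**Proof of Proposition 2.** We treat the three terms in turn.

*The first term.* This is the classical argument of Berthet and Rigollet (2013). Rescale so that $\sigma^2=2$. Take $t_0=\lfloor n/2\rfloor$, $\Sigma_2=I$ and $\Sigma_1=I+\theta vv^\top$, where $\theta^2=cs/n$ and $v$ has random entries $\pm s^{-1/2}$ on a fixed support. The Chi-square divergence from standard Gaussian data is
$$
\mathbb E(1-\theta^2\langle v,v'\rangle^2)^{-t_0/2}-1\le(1-c)^{-1/2}-1,
$$
where $v'$ is an independent copy of $v$. Hence
$$
\rho^*(M,R)\ge cs\quad\text{for all }M,R.\tag{6}
$$

*The baseline.* By (6), we may assume $\beta\ge1$. In (4), take
$$
q=\Big\lfloor\frac{p\wedge(n/\beta)}2\Big\rfloor,\qquad m=\Big\lfloor\frac p{2q}\Big\rfloor .
$$
Then $q\ge r:=\lfloor s/2\rfloor$, and the number of free entries satisfies
$$
d=mq^2\ge p\{p\wedge(n/\beta)\}/16\ge\beta M/16 .
$$
Give $W$ independent $\mathrm N(0,\beta)$ entries. Since $\beta q\le n$ and $\beta\log(ep)\le n$, we have $\|W\|_{\rm op}\le C\sqrt n$ with probability at least $1-\varepsilon/2$.

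Let $\alpha=\beta/(1+\beta)$ and $A=\sqrt2\,\alpha Y_1$. The entries of $A$ have variance $\tau^2=2\alpha\beta\ge\beta$, and
$$
\sqrt2\,Y_2=A+\sqrt2H+\sqrt{2+2\alpha}\;G
$$
with $G$ standard Gaussian and independent of $(A,H)$. Bob therefore sees a noisier version of the observation in Lemmas 4 and 5, with shift $\sqrt2H$.

*The third term.* Let $H$ have one non-zero entry, equal to $h$, in a uniformly random position. By Lemma 4(a), the advantage is at most
$$
Ch\{(4+M+d/\beta)/d\}^{1/2}\le Ch/\sqrt\beta .
$$
Take $h^2=c\beta\le n$. Lemma 2 gives $\rho^*(M,1)\ge c\beta$.

*The second term.* We may assume $\beta\le s^2$, as the third term dominates otherwise. The free entries contain $T\ge d/(4r^2)$ disjoint $r\times r$ submatrices. Let $\sqrt2H$ equal $\sqrt\eta\,xy^\top$ on a uniformly chosen one, with $x,y$ standard Gaussian. We have
$$
1+M/T+r^2/\tau^2\le Cs^2/\beta .
$$
By Lemma 5, the advantage is at most $\varepsilon/2+C\eta s\sqrt{\log(es)/\beta}$. Take $\eta=cs^{-1}\sqrt{\beta/\log(es)}$. With probability at least $1-\varepsilon/2$,
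$$
c\eta s^2\le\|H\|_{\rm op}^2\le C\eta s^2\le Cn .
$$
Lemma 2 gives $\rho^*(M,1)\ge c\eta s^2$. ∎

### 4.2 Proofs of results from Section 3

**Proof of Proposition 3.** Define $r_t$ with $\Gamma=p+\log\log(8n)$, and let $\vartheta_t=C_0\sigma^2r_t$. The argument for (5) gives $\|\widehat D_t-\mathbb E\widehat D_t\|_{\rm op}\le\vartheta_t$ for all $t\in\mathcal T$, with probability at least $1-\delta/8$.

Draw $z_0$ uniformly from the unit sphere. For each $t$, use pass $j$ to compute $z_j=\widehat D_tz_{j-1}/(2\vartheta_t)$ to Euclidean accuracy $\delta/(16\sqrt p)$. Reject as soon as $\|z_j\|_2>1$. As before, $Cp\log^2(np)$ bits suffice outside an event of probability $\delta/8$.

On these events, the test never rejects under the null. Under the alternative, some $\widehat D_t$ has an eigenvalue of modulus at least $5\vartheta_t$, with unit eigenvector $v$. With probability at least $1-\delta/8$ we have $|\langle v,z_0\rangle|\ge\delta/(8\sqrt p)$. Then $|\langle v,z_j\rangle|$ at least doubles in every pass, so the test rejects within $C\log(ep)$ passes. ∎

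**Proof of Theorem 2.** In (4), take $m=1$ and $q=\lfloor p/2\rfloor$. Let the entries of $W$ be independent and uniform on $[0,w_0)$, where $w_0=12q^2/\varepsilon$. Then $\|W\|_{\rm op}\le qw_0\le C\sqrt n$.

Both choices of $H$ below have $\mathbb E\|H\|_1\le q^2$. Reducing $Y_1,Y_2$ modulo $w_0$ therefore changes them with probability at most $3q^2/w_0=\varepsilon/4$. It suffices to bound by $\varepsilon/2$ the advantage of deterministic protocols that see the reduced inputs. Modulo $w_0$, each of the means $W_1=W$ and $W_2=W+H$ is uniform and independent of the variables defining $H$.

The indicator that the conversation begins with a given sequence $\pi$ factorizes as $a_\pi(Y_1)b_\pi(Y_2)$. Put
$$
\bar a_\pi(w)=\mathbb Ea_\pi(w+G_1),\qquad\bar b_\pi(w)=\mathbb Eb_\pi(w+G_2).
$$
These functions have bounded derivatives of all orders. The $2R-1$ messages and one further bit take at most $e^{\bar M}$ values, where $\bar M=2RM$.

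*Step 1: a single entry.* Let $Q_{w,w'}(\pi)=\bar a_\pi(w)\bar b_\pi(w')$ be the law of the full conversation $\Pi$, including the decision, when the means are $w,w'$. Write $\mathrm h^2(Q,Q')=1-\sum_\pi\sqrt{Q(\pi)Q'(\pi)}$. As in Bar-Yossef et al. (2004), the inequality between arithmetic and geometric means gives
$$
\mathrm h^2(Q_{w,w},Q_{w,w'})+\mathrm h^2(Q_{w',w},Q_{w',w'})\le2\mathrm h^2(Q_{w,w},Q_{w',w'}).
$$
Hence $\mathrm{TV}(Q_{w,w},Q_{w,w'})^2\le4\,\mathrm{TV}(Q_{w,w},Q_{w',w'})$. Moreover, $\nabla_wQ_{w,w}(\pi)=\mathbb E[(G_1+G_2)\mathbb 1\{\Pi=\pi\}]$. The usual bound on a Gaussian maximum yields $\sum_\pi\|\nabla_wQ_{w,w}(\pi)\|_2\le2\sqrt{\bar M}$.

Let $H$ have one uniformly placed entry equal to $h$. Integrate from $W$ to $W+H$, noting that each intermediate point is independent of $H$ modulo $w_0$. This bounds the squared advantage by $8h\sqrt{\bar M}/q$. Lemma 2 gives
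$$
\rho^*(M,R)\ge cp^2/(RM).\tag{7}
$$

*Step 2: a random support.* Let $\chi=(p^2/M)\wedge s\wedge(p/s)$, and set
$$
K=1+\lceil\log(9p^3)\rceil,\quad L=2\lceil C_0R\log^2(ep)\rceil,\quad\lambda=\{C_1R\log(ep)\}^{C_1}s\chi^{-1/34}.
$$
Here $C_0$ is large, and $C_1$ is large in terms of $C_0$. We shall prove that
$$
\rho^*(M,R)\ge cs^2/\lambda.\tag{8}
$$
By (6), we may assume $\lambda\le s$. Then $s\ge\chi\ge C_1R$, $L\le p$ and $\lambda\ge1$.

Let $\Omega$ consist of a set of rows and a set of columns, each index being included independently with probability $\theta=s/(4q)$. Let $x,y$ be standard Gaussian on these sets and zero elsewhere. Write $\mathbb P_t$ for the law with $H=txy^\top$, where $0\le t\le t_*$ and $t_*^2=\varepsilon/(6\lambda)$.

Let $\Pi_i$ denote the first $i$ messages. Take the operators $\mathcal D_k,\mathcal R_K$ of Lemma 3 with respect to the submatrix $\Omega$. If Alice sends message $i$, define
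$$
U_{i,k}=\frac{\mathcal D_k\bar a_{\Pi_i}}{\bar a_{\Pi_i}}(W_1),\qquad V_i=\frac{\mathcal R_K\bar a_{\Pi_i}}{\bar a_{\Pi_i}}(W_1),
$$
with $V_i$ extended by zero outside $\Omega$. If Bob sends it, use $\bar b$ and $W_2$ instead. Let $\mathcal B_i$ be the event that $|U_{i,k}|>\lambda^k$ for some $k\le K$, or that some entry of $V_i$ exceeds $\lambda^{K+1}$ in modulus. We claim that
$$
\mathbb P_0(\mathcal B_i)\le\varepsilon_0:=(K+q^2+2)e^{-L}.\tag{9}
$$

Condition on $W$, and write the sender's noise as $(2K+1)^{-1/2}\sum_{j=1}^{2K+1}Z^j$ with independent standard Gaussian $Z^j$. Integrating each derivative by parts against its own $Z^j$, we get
$$
U_{i,k}=(2K+1)^k\,\mathbb E_0\big[\operatorname{Tr}\{(Z^1_\Omega)^\top Z^2_\Omega\cdots(Z^{2k-1}_\Omega)^\top Z^{2k}_\Omega\}\mid W,\Pi_i,\Omega\big].
$$
The subscript $\Omega$ sets the entries outside the submatrix to zero.

Similarly, $V_i$ is $(2K+1)^{K+1/2}$ times the conditional expectation of a product of $2K+1$ matrices. To treat its $(a,b)$ entry, close the product into a trace with a fresh Gaussian matrix $Z^0$, and append the sign of $Z^0_{ab}$ to $\Pi_i$. The conditional expectation of this trace is $\pm\sqrt{2/\pi}$ times that of the entry.

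Under $\mathbb P_0$, the support $\Omega$ is independent of the inputs. Lemma 6 thus applies in both cases, with $\omega\le CR/\chi\le1$. Markov's inequality for the $L$th moment and a union bound give (9).

*Step 3: the effect of the signal on a player's view.* A player's *view* after $i$ messages consists of $\Omega$, $\Pi_i$, and that player's own mean (modulo $w_0$) and noise. Suppose that Alice sends message $i$, and let $\mathcal E$ be determined by Bob's view after this message. Then
$$
\mathbb P_t(\mathcal E)=\mathbb E\sum_\pi\mathbb 1_{\mathcal E}(\Omega,\pi,W_2,G_2)\,b_\pi(W_2+G_2)\,\bar a_\pi(W_2-txy^\top),
$$
where the law of $(\Omega,x,y,W_2,G_2)$ does not depend on $t$. Apply Lemma 3 conditionally on $(\Omega,W_2,G_2)$ to obtain
$$
\frac{d}{dt}\mathbb P_t(\mathcal E)=\mathbb E_t(\mathbb 1_{\mathcal E}\,\Xi_i),\qquad\Xi_i=\sum_{k=1}^Kt^{2k-1}U_{i,k}-t^{2K}x^\top V_iy .
$$
The same holds with the players exchanged, apart from the last sign.

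We have $\|x\|_1\|y\|_1\le9p^2$ except with probability $2e^{-p}\le\varepsilon_0$. When this holds and $\mathcal B_i$ does not occur, the bounds $t^2\lambda\le1/e$ and $t\lambda\le p$ give $|\Xi_i|\le3t\lambda$.

We also need a bound on the exceptional event. Under $\mathbb P_t$, each ratio $\partial^\alpha\bar a_{\Pi_i}/\bar a_{\Pi_i}$ at $W_1$ is a conditional expectation of the Hermite polynomial of $G_1$ with multi-index $\alpha$. Jensen's inequality and (11) therefore give $\|\Xi_i\|_{L^{4R}}\le Q$ for some $Q\ge1$ with $\log Q\le CK\log(pRK)\le C\log^2(ep)$.

Put $u_i=\varepsilon_0+\sup_{t\le t_*}\mathbb P_t(\mathcal B_i)$. By Hölder's inequality and integration in $t$,
$$
\sup_{t\le t_*}|\mathbb P_t(\mathcal E)-\mathbb P_0(\mathcal E)|\le\frac\varepsilon4\sup_{t\le t_*}\mathbb P_t(\mathcal E)+Qu_i^{1-1/(4R)}.\tag{10}
$$
This also holds for Alice's initial view, with $u_0=\varepsilon_0$, since its law is free of $t$.

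*Step 4: induction over the messages.* The receiver of message $i$ computes message $i+1$. Hence $\mathcal B_{i+1}$ is determined by that player's view after $i$ messages. By (9) and (10),
$$
u_{i+1}\le5Qu_i^{1-1/(4R)} .
$$
Iterating, and using $\{1-1/(4R)\}^{2R}\ge1/2$, we find that
$$
Qu_{2R-1}^{1-1/(4R)}\le(5Q)^{2R}\varepsilon_0^{1/2}\le\varepsilon/4
$$
when $C_0$ is large. Applying (10) to Bob's decision bounds the advantage at $t=t_*$ by $\varepsilon/2$.

Since $s\ge C_1$, with probability at least $1-\varepsilon$ both index sets have size at most $s/2$ and $ct_*s\le\|H\|_{\rm op}\le Cs$. Lemma 2 now proves (8).

*Step 5: conclusion.* If $p^2/M\ge s^2$, the theorem follows from (7). If $p^2/M\le1$, it follows from (6). Otherwise $\chi\ge\{(p^2/M)\wedge(p/s)\}^{1/2}$, and it follows from (7) and (8). ∎

## 5 Auxiliary Lemmas

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5). It states that a polynomial $f$ of degree at most $k$ in Gaussian variables satisfies
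$$
\|f\|_{L^r}\le(r-1)^{k/2}\|f\|_{L^2},\qquad r\ge2.\tag{11}
$$

**Lemma 1.** *Let $w\in\mathbb R^p$ and $\ell=\lceil sk/p\rceil$. There is a level at which a sketch $S$ satisfies*
$$
\mathbb P\Big\{\|Sw\|_{(\ell)}^2\ge\frac{k}{8p\log(es)}\|w\|_{(s)}^2\Big\}\ge\frac1{192}.
$$

**Proof.** Since $\sum_{r\le s}1/r\le\log(es)$, there are $r\le s$ entries of modulus at least $a$, where $ra^2\ge\|w\|_{(s)}^2/\log(es)$. Call these entries heavy. Let $b$ be the largest power of two not exceeding $1\vee\{p/(rk)\}$. Then $rb\le p$, and $\mu=rbk/p$ lies in $[1/2,\ell]$.

A given row meets a heavy entry with probability at least $1-e^{-rb/p}\ge rb/(2p)$. If it does, symmetry of the signs shows that its entry of $Sw$ has modulus at least $a/\sqrt b$ with probability at least $1/2$. Let $N$ count the rows with both properties, so that $\mathbb EN\ge\mu/4$.

The count $N$ is at most the number of sampled heavy entries, which is hypergeometric with mean $\mu$. Thus $\mathbb EN^2\le\mu^2+\mu\le3\mu^2$. The Paley–Zygmund inequality gives $\mathbb P(N\ge\mu/8)\ge1/192$. On that event, $\|Sw\|_{(\ell)}^2\ge\mu a^2/(8b)=kra^2/(8p)$. ∎

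**Lemma 2.** *In (4), let $2mq\le p$ and $q\le n$. Suppose that, with probability at least $1-\varepsilon$, the matrix $H$ has at most $s/2$ non-zero rows and at most $s/2$ non-zero columns, and*
$$
\|W\|_{\rm op}+\|H\|_{\rm op}\le C\sqrt n,\qquad\|H\|_{\rm op}\ge h .
$$
*If every protocol with $2R-1$ messages of $M$ bits has advantage at most $\varepsilon$, then $\rho^*(M,R)\ge ch^2$.*

**Proof.** Rescale so that $\sigma=2$. Put $t_0=\lfloor n/2\rfloor$ and $\kappa=c_1/\sqrt n$ for a small constant $c_1$. With $U_i,\xi_i$ standard Gaussian in $\mathbb R^{mq}$, consider
$$
X_i=(U_i,\ \kappa W^{(i)}U_i+\xi_i),\qquad W^{(i)}=W+H\mathbb 1\{i>t_0\}.
$$
Fill any remaining coordinates with standard Gaussian noise.

On the stated event, both covariance matrices have norm at most $4$. The difference $\Sigma_2-\Sigma_1$ has lower left block $\kappa H$. Evaluate its quadratic form at the $s$-sparse vectors $(y,\pm x)/\sqrt2$, where $x,y$ are leading singular vectors of $H$. The two values differ by $2\kappa\|H\|_{\rm op}$. Hence $\lambda_{\max}^s(\Sigma_1-\Sigma_2)\ge\kappa h$, and the signal strength is at least $ch^2$.

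Each player can simulate their half of the data, block by block. Let $Y$ be a block of the player's input, and let $\mathbf U$ have the corresponding parts of that player's $U_i$ as columns. For a fresh standard Gaussian $G'$, form
$$
\kappa Y\mathbf U+G'(I-\kappa^2\mathbf U^\top\mathbf U)^{1/2}.
$$
Given $(W,H,\mathbf U)$, this matrix has the required mean and independent standard Gaussian noise. The construction needs $\kappa\|\mathbf U\|_{\rm op}\le1$. Since $q\vee\log m\le n$, this holds for all blocks and both players with probability at least $1-\varepsilon$.

The players run the test by exchanging its state $2R-1$ times. Under each hypothesis we lose $\varepsilon$ for the simulation and $\varepsilon$ for the event in the statement. Therefore $\mathcal M(ch^2)\ge1-5\varepsilon>\delta$. ∎

For a function of a matrix, let $\partial=(\partial_{ab})$ be the matrix of partial derivatives. Define the scalar operator $\mathcal D_k=\operatorname{Tr}\{(\partial^\top\partial)^k\}$ and the matrix of operators $\mathcal R_k=\partial(\partial^\top\partial)^k$.

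**Lemma 3.** *Let $F$ have bounded derivatives of all orders, and let $x,y$ be independent standard Gaussian vectors. For $K\ge1$,*
$$
\frac d{dt}\mathbb EF(txy^\top)=\sum_{k=1}^Kt^{2k-1}\mathbb E(\mathcal D_kF)(txy^\top)+t^{2K}\,\mathbb E\,x^\top(\mathcal R_KF)(txy^\top)\,y .
$$

**Proof.** All functions are evaluated at $txy^\top$. The left-hand side is $\mathbb E\,x^\top(\mathcal R_0F)y$. Gaussian integration by parts, first in $x$ and then in $y$, gives
$$
\mathbb E\,x^\top(\mathcal R_kF)y=t\,\mathbb E\,y^\top\{(\partial^\top\partial)^{k+1}F\}y=t\,\mathbb E\mathcal D_{k+1}F+t^2\,\mathbb E\,x^\top(\mathcal R_{k+1}F)y .
$$
Iterate this identity. ∎

The next proof bounds the influence of a short message by hypercontractivity, an idea used on the Boolean cube by Gavinsky et al. (2007).

**Lemma 4.** *Let $A\sim\mathrm N_d(0,\tau^2I)$, and let $J\in[N]$ be generated from $A$ by a Markov kernel. Let $B=A+Z+Z'$ with $Z,Z'$ independent standard Gaussian, and put $\Lambda=4+\log N+d/\tau^2$. For an independent shift $H$, let $\mathrm{TV}_H$ be the total variation distance between the laws of $(J,B)$ and $(J,B+H)$.*

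*(a) If $H$ is $h$ times a uniformly chosen basis vector, then $\mathrm{TV}_H\le3h\sqrt{\Lambda/d}$.*

*(b) If $d=r^2$ and $H=\sqrt\eta\,xy^\top$ with $x,y$ independent standard Gaussian in $\mathbb R^r$, then $\mathrm{TV}_H\le11\eta\sqrt{\Lambda\log\Lambda}$.*

**Proof.** Let $\phi$ be the density of $A$, let $g_j(a)=\mathbb P(J=j\mid A=a)$, and let $\psi(j,\cdot)$ be any test. Define
$$
f_j(w)=\mathbb E(g_j\phi)(w+Z),\qquad\bar\psi_j(w)=\mathbb E\psi(j,w+Z').
$$
The rejection probability at a fixed shift $v$ is $F(v)=\sum_j\int f_j(w)\bar\psi_j(w+v)\,dw$. We claim that, for $1\le k\le\Lambda$,
$$
\sup_w\|\nabla^k\bar\psi_j(w)\|_2\le\sqrt{k!},\qquad\sum_j\int\|\nabla^kf_j\|_2\le(e^2\Lambda)^{k/2}.\tag{12}
$$

Let $\mathrm{He}_k$ be the tensor of Hermite polynomials of degree $k$, so that $\nabla^k\mathbb Eg(w+Z)=\mathbb E\{g(w+Z)\mathrm{He}_k(Z)\}$. Its inner product with any unit tensor has $L^2$ norm at most $\sqrt{k!}$. This proves the first bound.

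For the second, put $\alpha=k/\Lambda$. Hölder's inequality and (11) give
$$
\|\nabla^kf_j(w)\|_2\le\alpha^{-k/2}\sqrt{k!}\,\big\{\mathbb E(g_j\phi)^{1+\alpha}(w+Z)\big\}^{1/(1+\alpha)} .
$$
Since $\sum_jg_j^{1+\alpha}\le1$, the sum over $j$ is at most $\Lambda^{k/2}N^\alpha\{\mathbb E\phi^{1+\alpha}(w+Z)\}^{1/(1+\alpha)}$. The last factor has integral
$$
\Big(1+\frac{1+\alpha}{\tau^2}\Big)^{\alpha d/(2+2\alpha)}\le e^{\alpha d/\tau^2}.
$$
As $N^\alpha e^{\alpha d/\tau^2}\le e^k$, the claim follows.

For (a), integration by parts gives $\sup_v|\partial_iF(v)|\le\sum_j\int|\partial_if_j|$. Average over $i$, and use the Cauchy–Schwarz inequality and (12) with $k=1$.

For (b), write
$$
\mathcal D_k=\sum_{a,b\in[r]^k}\ \prod_{i=1}^k\partial_{a_ib_i}\ \prod_{i=1}^k\partial_{a_{i+1}b_i},\qquad a_{k+1}=a_1 .
$$
Move the first product onto $f_j$ by integration by parts, and leave the second on $\bar\psi_j$. As $(a,b)$ varies, each product runs exactly once through the entries of $\nabla^k$. The Cauchy–Schwarz inequality and (12) give
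$$
\sup_v|\mathcal D_kF(v)|\le\sqrt{k!}\,(e^2\Lambda)^{k/2}.
$$

Likewise,
$$
x^\top\mathcal R_Ky=\sum_{a,b}x_{a_0}y_{b_K}\prod_{i=0}^K\partial_{a_ib_i}\prod_{i=1}^K\partial_{a_ib_{i-1}} .
$$
Again move the first product onto $f_j$. Contracting $\nabla^{K+1}f_j(w)$ with $x$ and $y$ gives a tensor whose expected squared norm is $\|\nabla^{K+1}f_j(w)\|_2^2$. The bound on $\nabla^K\bar\psi_j$ holds at every point, so
$$
|\mathbb E\,x^\top(\mathcal R_KF)(txy^\top)y|\le\sqrt{K!}\,(e^2\Lambda)^{(K+1)/2}.
$$

Choose $K=\lceil\log\Lambda\rceil\le\Lambda-1$ and put $\zeta=e\eta\sqrt{K\Lambda}$. If $\zeta\le1/e$, integrating Lemma 3 over $[0,\sqrt\eta]$ yields
$$
\mathrm{TV}_H\le\sum_{k=1}^K\frac{\zeta^k}{2k}+e\sqrt{\eta\Lambda}\,\zeta^K\le\zeta+\Lambda^{1/4}e^{1-K}\zeta\le2\zeta .
$$
Thus $\mathrm{TV}_H\le e\zeta$ in all cases, and $K\le2\log\Lambda$ finishes the proof. ∎

The following direct sum argument uses the message compression of Braverman and Rao (2014).

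**Lemma 5.** *In Lemma 4, suppose that the coordinates contain $T$ disjoint $r\times r$ arrays. Let $H$ equal $\sqrt\eta\,xy^\top$ on a uniformly chosen array and zero elsewhere. Then*
$$
\mathrm{TV}_H\le\varepsilon/2+11\eta\sqrt{\Lambda'\log\Lambda'},\qquad\Lambda'=C\Big(1+\frac{\log N}T+\frac{r^2}{\tau^2}\Big).
$$

**Proof.** Put $\epsilon=\varepsilon/6$, and let $A_b,B_b$ be the restrictions to array $b$. Under the null the $A_b$ are independent given $B$, so the conditional mutual informations satisfy $\sum_bI(J;A_b\mid B)\le\log N$.

Let $B_{-b}$ be the rest of $B$. Define $g_j=\mathbb P(J=j\mid A_b,B_{-b})$, $h_j=\mathbb P_0(J=j\mid B)$ and $\iota_b=\log(g_J/h_J)$. Then $\mathbb E_0\iota_b=I(J;A_b\mid B)$ and $\mathbb E_0e^{-\iota_b}\le1$. With $L=(1+T^{-1}\log N)/\epsilon$, it follows that $\mathbb P_0(\iota_b>L)\le\epsilon$ on average over $b$.

Fix a test, and condition on $b$ and $B_{-b}$. Under both hypotheses, $J$ is now generated from $A_b$ by the kernel $g$. Give both players independent triples $(j_i,t_i,c_i)$, $i\ge1$, uniform on $[N]\times[0,1]\times[N']$, where $N'=\lceil2e^L/\epsilon^2\rceil$.

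Alice finds the first $i_*$ with $t_{i_*}\le g_{j_{i_*}}$ and sends $c_{i_*}$. Note that $j_{i_*}$ has law $g$ and $\mathbb Ei_*=N$. Bob evaluates $h$ at his observation. He accepts if, for some $i\le\lceil N/\epsilon\rceil$, we have $c_i=c_{i_*}$ and $t_i\le e^Lh_{j_i}$, and the original test accepts with message $j_i$.

Under the null, this lowers the acceptance probability by at most $2\epsilon$ on average over $b$. Under the alternative, an index $i\ne i_*$ qualifies with probability at most $\lceil N/\epsilon\rceil e^L/(NN')\le\epsilon$. The advantage thus drops by at most $3\epsilon$. Given the shared variables, Lemma 4(b) applies to the new message, and $4+\log N'+r^2/\tau^2\le\Lambda'$. ∎

**Lemma 6.** *Let $Z^1,\dots,Z^{2k}$ be independent standard Gaussian $q\times q$ matrices. Let $\Pi$ be any random variable on the same space with at most $e^{\bar M}$ values. Independently, let $\Omega$ include each row and each column independently with probability $\theta$. Suppose that*
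$$
\omega=\theta\vee\frac1{\theta q}\vee\frac{\bar M+q}{q^2}\le1 .
$$
*Then, for every even $L\ge2$, the variable $U=\mathbb E[\operatorname{Tr}\{(Z_\Omega^1)^\top Z^2_\Omega\cdots(Z_\Omega^{2k-1})^\top Z_\Omega^{2k}\}\mid\Pi,\Omega]$ satisfies*
$$
(\mathbb EU^L)^{1/L}\le\big[\{kL\log(eq)\}^C\,\theta q\,\omega^{1/34}\big]^k .
$$

**Proof.** Put $N=2kL$ and $r=N\lceil\log(eq)\rceil$.

*Step 1: expansion over graphs.* Take $L$ replicas of $(Z^1,\dots,Z^{2k})$, independent and identically distributed given $\Pi$. Each replica by itself has the original Gaussian law, and $\mathbb EU^L$ is the expected product of their traces. The traces correspond to $L$ cycles with a total of $N$ row and column positions and $N$ edges. Every edge carries a different matrix.

Average over $\Omega$ using the moment–cumulant formula. The $j$th cumulant of a Bernoulli$(\theta)$ variable has modulus at most $\theta j^{2j}$, and there are at most $N^N$ partitions of the positions. Hence
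$$
\mathbb EU^L\le N^{3N}\max_G\theta^{v}\,\mathbb E|\mathrm{hom}(G)|.\tag{13}
$$
Here $G$ ranges over the bipartite multigraphs obtained by merging row positions with row positions and column positions with column positions, and $v$ is its number of vertices. The quantity $\mathrm{hom}(G)$ is the sum, over all labelings of the vertices by $[q]$, of the product of the matrix entries on the edges.

Call a vertex *single* or *double* if it comes from one or two positions. Let $v_1$ and $v_2$ count these vertices, and let $n_3=N-v_1-2v_2$ count the remaining positions. At least $v_2-2(v_1+n_3)$ double vertices have only double neighbors. Each of them has at most $16$ other vertices within distance two. We can therefore choose a set $I$ of them, at mutual distances of at least three, with
$$
|I|\ge\{v_2-2(v_1+n_3)\}/17.\tag{14}
$$

*Step 2: cancellation at a vertex of $I$.* For $b\in I$, sum the product of its four edge entries over the label of $b$. Let $S_b$ be the modulus of this sum, averaged over the labels of its neighbors. We claim that
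$$
\|S_b\|_{L^r}\le r^C\sqrt{\bar M+q}\le r^Cq\sqrt\omega.\tag{15}
$$

Clip the entries of the four matrices at $\pm4r$. This changes them with probability at most $e^{-r^2}$. If the matrices were independent, the clipped $S_b$ would have mean at most $\sqrt q$. Changing any of the $4q^2$ entries alters it by at most $2(4r)^4/q$. By the bounded differences inequality, it would exceed $\sqrt q+(4r)^4\sqrt{8z}$ with probability at most $e^{-z}$.

The four matrices come from at most two replicas. The values of $\Pi$ with probability below $e^{-\bar M-r^2}$ have total probability at most $e^{-r^2}$. Restricted to the other values, two replicas have joint density
$$
\sum_\pi\frac{\mathbb P(\pi\mid Z)\,\mathbb P(\pi\mid Z')}{\mathbb P(\pi)}\le e^{\bar M+r^2}
$$
with respect to independent ones. Taking $z=\bar M+2r^2$, we get $S_b\le r^C\sqrt{\bar M+q}$ outside an event of probability $3e^{-r^2}$. Since $\|S_b\|_{L^{2r}}\le q(8r)^2$ and $q\le e^{r/4}$, this event contributes at most $r^C$ to the norm. This proves (15).

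*Step 3: the other vertices.* Sum over the labels of the single vertices. A maximal path with $j\ge0$ single interior vertices becomes a product of $j+1$ matrices from one replica. Each entry of this product has $L^2$ norm $q^{j/2}$. By (11), its largest entry has $L^r$ norm at most $e\,r^{(j+1)/2}q^{j/2}$. A cycle consisting only of single vertices becomes a trace with $L^r$ norm at most $r^kq^k$.

Next sum over the labels in $I$, and bound each path not incident to $I$ by its largest entry. The neighborhoods of the vertices in $I$ are disjoint and do not meet $I$. The remaining sum over labels therefore factorizes, and contributes $q^{v-v_1-|I|}\prod_{b\in I}S_b$.

There are at most $N\le r$ random factors in all. Hölder's inequality, (15) and $v-v_1\le v_2+n_3/3$ give
$$
\theta^v\,\mathbb E|\mathrm{hom}(G)|\le r^{CN}\theta^vq^{v-v_1/2}\omega^{|I|/2}\le r^{CN}(\theta q)^{N/2}\,\omega^{v_1/2+n_3/6+|I|/2}.
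$$
By (14), the exponent of $\omega$ is at least $N/68$. Insert this in (13) and take $L$th roots. ∎
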